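# On the exact evaluation of a class of Bayesian nonparametric density estimates

Claude

*Autonomous unpublished manuscript*

Lo's Bayes estimator of a Dirichlet mixture density is a sum over all partitions of a sample of size $n$. When the kernel has fixed ranks $p$ and $q$ on the two sides of a diagonal, we reduce it to $O(n^{p+q+1})$ single integrals and $O(n^{p+q+1}\log n)$ arithmetic operations. This covers multiply monotone densities of integer order and all location kernels with rational characteristic function. Among location kernels continuous off the origin, only these admit a linear recursion of this kind, and ours has the least possible dimension. For normal and exponential kernels, and for every location-scale kernel, exact evaluation under general discrete index measures is as hard as the permanent.

## 1. Introduction and summary

Lo (1984) described the posterior distribution of a Dirichlet mixture and, in his Theorem 2, wrote the Bayes estimator of the density as a sum over the partitions of $\{1,\dots,n\}$. The description has since been extended to other priors (Ishwaran and James, 2003), and the sum is usually approximated by Markov chain methods (Neal, 2000). The best general exact method known to us takes $2^n$ times a power of $n$ operations and reaches samples of 20 to 25 (Kohonen and Corander, 2016). Further reductions are known for uniform scale kernels and for discrete data; see Remark 2.1.

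Section 2 replaces the partition sum by a sum of polynomial length for kernels that have finite rank on each side of a diagonal. The formula is exact, and the index measure need not be conjugate. For the Laplace kernel it takes $O(n^3\log n)$ operations once the single integrals are given. At $n=20$ it has 1771 terms, against about $5\times10^{13}$ partitions. It also yields exact draws from the posterior.

Section 3 gives examples and determines which location kernels, continuous off the origin, admit such a recursion. Section 4 shows that many other kernels admit no formula of polynomial length valid for all discrete index measures, unless the permanent does. Subject to that conjecture, this decides the question for every model listed in Section 3 of Lo (1984). For normal location mixtures with a fixed standard normal index measure, evaluation to high precision is shown to be NP-hard.

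## 2. The Bayes estimator and the posterior distribution

Let $\mathscr X$ and $\mathscr R$ be Borel subsets of Euclidean spaces. Let $K(x,u)$ be finite, nonnegative and measurable, with each $K(\cdot,u)$ a density relative to a fixed $\sigma$-finite measure. Let $\alpha$ be a measure on $\mathscr R$ of total mass $\theta\in(0,\infty)$, and let $G$ have the Dirichlet distribution $\mathscr P_\alpha$ (Ferguson, 1973). Given $G$, the observations $X_1,\dots,X_n$ are independent with density $f(x\mid G)=\int K(x,u)G(du)$. Posterior expectation is written $E^{\mathbf X}$.

Put $k_i(u)=K(X_i,u)$, $w(e)=(e-1)!$ and

$$Z=Z(X_1,\dots,X_n;\alpha)=\sum_{\mathbf P}\prod_{C\in\mathbf P}w(|C|)\int\prod_{i\in C}k_i(u)\,\alpha(du),\tag{2.1}$$

where $\mathbf P$ runs over the partitions of $\{1,\dots,n\}$. For the empty sample $Z=1$. We write $Z(\alpha)$ when the sample is understood, and assume $0<Z<\infty$ whenever a posterior is mentioned.

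We use three facts from Lemmas 1 and 2 and Theorem 1 of Lo (1984).

**(L1)** For measurable $g\ge0$,
$$\iint g(u,G)\,G(du)\,\mathscr P_\alpha(dG)=\theta^{-1}\iint g(u,G)\,\mathscr P_{\alpha+\delta_u}(dG)\,\alpha(du).$$

**(L2)** The marginal density of the sample is $Z/\{\theta(\theta+1)\cdots(\theta+n-1)\}$.

**(L3)** The measure $\mu(d\mathbf u)=\prod_{i=1}^n k_i(u_i)(\alpha+\sum_{l<i}\delta_{u_l})(du_i)$ has mass $Z$. The posterior of $G$ is the mixture of the $\mathscr P_{\alpha+\sum_i\delta_{u_i}}$ under $\mu/Z$.

By (L2), the Bayes estimator is

$$\hat f_n(x)=E^{\mathbf X}f(x\mid G)=\frac{Z(X_1,\dots,X_n,x;\alpha)}{(\theta+n)\,Z(X_1,\dots,X_n;\alpha)}.\tag{2.2}$$

We say that $K$ has *order* $(p,q)$ if

$$K(x,u)=\begin{cases}\langle a(x),\phi(u)\rangle,&\xi(x)\le\eta(u),\\ \langle b(x),\psi(u)\rangle,&\xi(x)>\eta(u),\end{cases}\tag{2.3}$$

for measurable functions $a,\phi$ with values in $\mathbb R^p$, $b,\psi$ with values in $\mathbb R^q$, and $\xi,\eta$ with real values. Such kernels are also called semiseparable. The functions $K(\cdot,u)$ may span a space of infinite dimension.

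Label the sample so that $\xi(X_1)\le\dots\le\xi(X_n)$. With $\xi(X_0)=-\infty$ and $\xi(X_{n+1})=\infty$, divide $\mathscr R$ into the possibly empty sets
$$R_j=\{u:\xi(X_j)\le\eta(u)<\xi(X_{j+1})\},\qquad j=0,\dots,n.$$
Let $J_j$ be the set of pairs of multi-indices $(\nu,\lambda)$, of lengths $p$ and $q$, with $|\nu|\le j$ and $|\lambda|\le n-j$. We assume that the single integrals

$$I_j(\nu,\lambda)=\int_{R_j}\phi(u)^\nu\psi(u)^\lambda\,\alpha(du),\qquad(\nu,\lambda)\in J_j,\tag{2.4}$$

converge absolutely. Their number is
$$\sum_{j=0}^n\binom{j+p}{p}\binom{n-j+q}{q}=\binom{n+p+q+1}{p+q+1}.$$
Collect them in the polynomials
$$S_j(s,z)=\sum_{(\nu,\lambda)\in J_j\setminus\{(0,0)\}}w(|\nu|+|\lambda|)\,I_j(\nu,\lambda)\frac{s^\nu z^\lambda}{\nu!\,\lambda!}.$$

Consider polynomials in $y=(y_1,\dots,y_p)$ whose coefficients are formal power series in $z=(z_1,\dots,z_q)$. On these define the operators
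$$F_j=\exp S_j(\partial_y,z),\qquad M_j=\langle a(X_j),y\rangle+\langle b(X_j),\partial_z\rangle.$$
The first is well defined because $S_j$ has no constant term. A forward sequence of series and a backward sequence of linear functionals are given by

$$\Phi_0=F_01,\qquad\Phi_j=F_jM_j\Phi_{j-1},\qquad\Lambda_n\Phi=\Phi(0,0),\qquad\Lambda_{j-1}=\Lambda_jF_jM_j.\tag{2.5}$$

**LEMMA 1.** *Under (2.3) and the convergence of (2.4), $Z=\Lambda_j\Phi_j$ for $j=0,\dots,n$. This holds for arbitrary weights $w(1),\dots,w(n)$.*

**PROOF.** By (2.5), every $\Lambda_j\Phi_j$ equals $\Phi_n(0,0)$. Adjoin commuting variables $t_1,\dots,t_n$ with $t_i^2=0$, and put
$$A_j=\sum_{i\le j}t_ia(X_i),\qquad B_j=\sum_{i\le j}t_ib(X_i).$$
Define $\tilde\Phi_j$ as in (2.5) with $1+t_iM_i$ in place of each $M_i$. Then $\Phi_n$ is the coefficient of $t_1\cdots t_n$ in $\tilde\Phi_n$.

Since $t_i^2=0$,
$$(1+t_iM_i)\Phi(y,z)=e^{t_i\langle a(X_i),y\rangle}\,\Phi\bigl(y,z+t_ib(X_i)\bigr).$$
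On a series of the form $e^{\langle A_j,y\rangle}g(z)$, the operator $F_j$ acts as multiplication by $\exp S_j(A_j,z)$. Induction on $j$ therefore gives
$$\tilde\Phi_j(y,z)=\exp\Bigl\{\langle A_j,y\rangle+\sum_{l=0}^jS_l(A_l,\,z+B_j-B_l)\Bigr\}.$$

For $u\in R_l$ we have $\xi(X_i)\le\eta(u)$ exactly when $i\le l$, so
$$\langle A_l,\phi(u)\rangle+\langle B_n-B_l,\psi(u)\rangle=\sum_{i=1}^nt_ik_i(u).$$
Also $A_l^\nu(B_n-B_l)^\lambda=0$ unless $(\nu,\lambda)\in J_l$. By the multinomial theorem,
$$\begin{aligned}\sum_{l=0}^nS_l(A_l,B_n-B_l)&=\int\sum_{e=1}^n\frac{w(e)}{e!}\Bigl(\sum_it_ik_i\Bigr)^e d\alpha\\&=\sum_{C\ne\emptyset}w(|C|)\Bigl(\prod_{i\in C}t_i\Bigr)\int\prod_{i\in C}k_i\,d\alpha.\end{aligned}$$
The exponential of this expression is $\tilde\Phi_n(0,0)$. Products over overlapping sets $C$ vanish, so its coefficient of $t_1\cdots t_n$ is (2.1). □

**THEOREM 1.** *Let $K$ have order $(p,q)$, let the integrals (2.4) converge absolutely, and let $Z>0$. For $u\in R_j$ put*

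$$Q(u)=\frac1Z\sum_{(\nu,\lambda)\in J_j}\frac{(|\nu|+|\lambda|)!}{\nu!\,\lambda!}\,\Lambda_j\bigl(z^\lambda\partial_y^\nu\Phi_j\bigr)\,\phi(u)^\nu\psi(u)^\lambda.\tag{2.6}$$

*Then*

$$E^{\mathbf X}G(du)=\frac{Q(u)\,\alpha(du)}{\theta+n},\qquad\hat f_n(x)=\frac1{\theta+n}\int K(x,u)Q(u)\,\alpha(du).\tag{2.7}$$

*For fixed $p$ and $q$, the number $Z$ and the coefficients in (2.6) for all $j$ are obtained from (2.4) and the vectors $a(X_i),b(X_i)$ in $O(n^{p+q+1}\log n)$ arithmetic operations.*

**PROOF.** Apply (L1) to $g(u,G)=1_B(u)\prod_if(X_i\mid G)$, and (L2) to both $\alpha$ and $\alpha+\delta_u$. This gives

$$E^{\mathbf X}G(B)=\frac1{\theta+n}\int_B\frac{Z(\alpha+\delta_u)}{Z(\alpha)}\,\alpha(du).\tag{2.8}$$

No $F_l$ raises the degree in $y$ or lowers the degree in $z$, and each $M_l$ does so by at most one. Hence $\Phi_j$ has degree at most $j$ in $y$, and $\Lambda_j$ annihilates all terms of degree greater than $n-j$ in $z$. It follows that $\Lambda_j(z^\lambda\partial_y^\nu\Phi_j)=0$ for $(\nu,\lambda)\notin J_j$.

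Let $u\in R_j$. Adding $\delta_u$ to $\alpha$ changes only $S_j$. Modulo the ideal of monomials outside $J_j$, the increment is $-\log\{1-\langle s,\phi(u)\rangle-\langle z,\psi(u)\rangle\}$. Since $\partial_y$ and $z$ commute, Lemma 1 gives
$$Z(\alpha+\delta_u)=\Lambda_j\bigl[\{1-\langle\partial_y,\phi(u)\rangle-\langle z,\psi(u)\rangle\}^{-1}\Phi_j\bigr]=Z(\alpha)Q(u).$$
With (2.8), this proves (2.7).

For the operation count put $d=p+q$, which is at least one. By the degree bounds, $\Phi_j$ and $\Lambda_j$ need only be stored on the basis elements $y^\nu z^\lambda/\nu!$ with $(\nu,\lambda)\in J_j$. Applying $M_j$ or its transpose costs $O(n^d)$.

In this basis, $\partial_y$ and multiplication by $z$ are shifts of the index. Thus applying $F_j$, applying its transpose, and forming the array $\Lambda_j(z^\lambda\partial_y^\nu\Phi_j)$ are each a convolution of $d$-dimensional arrays of side at most $n+1$, after some indices are reversed. Each costs $O(n^d\log n)$ by the fast Fourier transform.

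It remains to expand $\exp S_j$ to total degree $n$. We use Newton's iteration as in Brent (1976). The step $H\leftarrow H(1+S_j-\log H)$ doubles the number of correct degrees. The logarithm is found from $\Theta\log H=(\Theta H)/H$, where $\Theta$ multiplies each monomial by its total degree. The reciprocal is found from the doubling step $V\leftarrow V(2-HV)$. The costs form geometric series with sum $O(n^d\log n)$. Summing over the $n+1$ values of $j$ completes the proof. □

The constant term of $Q$ is 1, and it produces the prior term in Lo's formula. The mixing measure in his Theorem 1 can be treated in the same way.

**COROLLARY 1.** *Assume the conditions of Theorem 1. Let $\alpha_i=\alpha+\sum_{l<i}\delta_{u_l}$, and let $Q_i$ be the function (2.6) for the sample $X_{i+1},\dots,X_n$ and the index measure $\alpha_i$. Draw $u_1,\dots,u_n$ successively, with $u_i$ having distribution proportional to $k_i(u)Q_i(u)\alpha_i(du)$. Then $G\sim\mathscr P_{\alpha+\sum_i\delta_{u_i}}$ has exactly the posterior distribution. Apart from the draws, the cost is $O(n^{p+q+2}\log n)$ operations.*

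**PROOF.** Integrate $u_{i+1},\dots,u_n$ out of $\mu$. By (L3), the conditional law of $u_i$ given its predecessors is proportional to
$$k_i(u)\,Z(X_{i+1},\dots,X_n;\alpha_i+\delta_u)\,\alpha_i(du).$$
The preceding proof shows that the middle factor is proportional to $Q_i(u)$. The integrals needed for $Q_i$ are sums of integrals (2.4) and of values at the atoms already drawn. Apply Theorem 1 $n$ times. □

**REMARK 2.1.** The generating function in Lemma 1 is the Laplace functional of the gamma process; compare Lo and Weng (1989). For indicator kernels, which have order $(1,0)$, Dykstra and Laud (1981), Lo and Weng (1989), Brunner and Lo (1989) and Ho (2006a, b) replace partitions by S-paths. There are exponentially many paths, and Ho evaluates the sums by Monte Carlo. However, the path weights are products of factors in consecutive coordinates, so a polynomial recursion for that case is implicit in their work. Fearnhead (2005) gives exact recursions on sufficient statistics for finite mixtures of discrete distributions.

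The closest algebraic results concern permanents. Barvinok (1996) computes permanents of fixed rank by pairing polynomials in a fixed number of variables, and we use this device. Anwar (2026) obtains polynomial time for matrices of bounded rank-width by combining coefficient vectors along a tree. Lemma 1 is an analogue for (2.1), with a general measure and general cell weights.

**REMARK 2.2.** The coefficient of $s^N$ in the polynomial $Z(s\alpha)$ is the contribution of the partitions with $N$ cells. Thus $n+1$ applications of Lemma 1 give the posterior distribution of the number of cells. With $w(e)=\prod_{l=1}^{e-1}(l-\sigma)$, they give the marginal density under any prior whose partition probabilities have the Gibbs form $V_{n,N}\prod_Cw(|C|)$ with known $V_{n,N}$ (Gnedin and Pitman, 2006). The Bayes estimator is a ratio of two such marginals.

## 3. Choices of the kernel and some examples

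A kernel of finite rank $p$, such as a histogram with $p$ cells, has order $(p,0)$ with $\xi=\eta=0$. The following kernels have infinite rank. In each, the integrands in (2.4) are bounded, so every finite $\alpha$ is allowed.

*Monotone densities.* For $x,u>0$ and $r\ge1$, let

$$K(x,u)=r(u-x)^{r-1}u^{-r}1\{x\le u\}.\tag{3.1}$$

For integer $r$ the mixtures are the $r$-monotone densities (Williamson, 1956). The order is $(r,0)$, with $\xi(x)=x$, $\eta(u)=u$ and $\phi(u)=(u^{-1},\dots,u^{-r})$. Decreasing densities thus cost $O(n^2\log n)$ operations, and convex decreasing densities $O(n^3\log n)$. For $r=1$ the recursion is
$$\Phi_0=1,\qquad\Phi_j=\exp\Bigl\{\sum_{e=1}^j\frac{\partial_y^e}{e}\int_{R_j}u^{-e}\alpha(du)\Bigr\}(y\Phi_{j-1}),\qquad Z=\Phi_n(0).$$

*Unimodal densities.* Take $\xi(x)=|x|$ and $\eta(u)=|u|$, with $x,u\ne0$. The uniform kernel on $[-|u|,|u|]$ has order $(1,0)$. The uniform kernel between $0$ and $u$, whose mixtures are all densities unimodal at zero, has order $(2,0)$ with $\phi(u)=|u|^{-1}(1\{u>0\},1\{u<0\})$.

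*Spline kernels on a bounded range.* Let $K(x,u)=k(x-u)$, where $k$ is a polynomial of degree at most $r$ on each interval $(l-1,l]$ with $l$ an integer. This includes the uniform, triangular and Epanechnikov kernels. Let $\mathscr R=[0,L)$ for a fixed integer $L$, and let $\xi$ and $\eta$ be fractional parts. In either case of (2.3), the relevant piece of $k$ is determined by the integer parts of $x$ and $u$. Hence we may take $p=q=L(r+1)$, with $\phi=\psi$ listing the functions $u^i1\{l\le u<l+1\}$.

*Rational characteristic functions.* An exponential polynomial is a finite linear combination of functions $t^le^{ct}$ with $c$ complex. By partial fractions, a density $k$ has a rational characteristic function exactly when it has a version equal to an exponential polynomial $k_-$ on $(-\infty,0]$ and to another, $k_+$, on $(0,\infty)$. We always use this version.

Let $p$ and $q$ be the dimensions of the spaces spanned by the translates of $k_-$ and of $k_+$. Then $k(x-u)$ has order $(p,q)$ with $\xi(x)=x$ and $\eta(u)=u$. Each of $a,\phi,b,\psi$ can be chosen with analytic, linearly independent components. The class contains the gamma densities of integer shape, the phase-type densities, the asymmetric Laplace densities, and all convolutions of these. For the Laplace kernel $p=q=1$, $\phi(u)=e^{-u}$ and $\psi(u)=e^u$. The integrals (2.4) are then elementary for uniform or Laplace $\alpha$.

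The recursion (2.5) passes a vector of finite dimension across each point of the line, and $Z$ is linear in that vector. We now determine when this is possible. Fix $1\le m<n$. Let $D\le\infty$ be the least number of terms in a representation

$$Z(X_1,\dots,X_n;\alpha_-+\alpha_+)=\sum_{l=1}^DU_l(X_1,\dots,X_m;\alpha_-)\,V_l(X_{m+1},\dots,X_n;\alpha_+).\tag{3.2}$$

It is to hold for all $X_1,\dots,X_m<0<X_{m+1},\dots,X_n$ and all finitely supported measures $\alpha_-$ on $(-\infty,0)$ and $\alpha_+$ on $(0,\infty)$. The functions $U_l$ and $V_l$ are unrestricted. Bounding the width of a linear recursion by a rank of this kind is the method of Nisan (1991).

**THEOREM 2.** *Let $K(x,u)=k(x-u)$, where $k$ is a density on the line that is continuous except possibly at zero. Then $D<\infty$ if and only if $k$ has a rational characteristic function. In that case, with $p$ and $q$ as above,*
$$D=\binom{m+p}{p}\binom{n-m+q}{q}=|J_m|.$$

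**PROOF.** In the rational case, split $R_m$ at zero and factor $F_m=F_m^+F_m^-$ accordingly. Then $Z=(\Lambda_mF_m^+)(F_m^-M_m\Phi_{m-1})$ is a representation (3.2) with $|J_m|$ terms.

Now suppose $D<\infty$. Regard $Z$ as a matrix whose rows and columns are indexed by the arguments of $U_l$ and $V_l$. All its minors of size $D+1$ vanish. As $s\to\infty$,
$$s^{-n}Z(s\alpha)\to Y=\prod_{i=1}^n\int k(X_i-u)\,\alpha(du),$$
so $Y$ has rank at most $D$. The minors are polynomials in the masses of the atoms, so this remains true when $\alpha_-$ and $\alpha_+$ are signed.

We first show that $k$ is an exponential polynomial on $(-\infty,0)$. We may assume $k(-v)>0$ for some $v>0$. Fix $X_2,\dots,X_n>-v$ with the required signs, and take $\alpha_-=0$ and $\alpha_+=\delta_u+\sum_{i\ge2}\delta_{X_i+v}$. The factors of $Y$ with $i\ge2$ are positive and depend only on $u$. The first factor is $k(X_1-u)$ plus a function of $X_1$. Hence $k(x-u)$ has rank at most $D+1$ on $x<0<u$.

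The functions $u\mapsto k(x-u)$, $x<0$, thus span a finite-dimensional space on $(0,\infty)$. The shifts $u\mapsto u+t$ act on it as a continuous semigroup, which must be a matrix exponential in $t$. So $k$ is an exponential polynomial on $(-\infty,0)$. The same argument applies on $(0,\infty)$, and the characteristic function is rational.

It remains to prove $D\ge|J_m|$. Write
$$Y=\prod_{i\le m}\{c_i+\langle a(X_i),y\rangle\}\prod_{i>m}\{c_i+\langle b(X_i),z\rangle\}=P_-(y)P_+(z).$$
Here $y=\int\phi\,d\alpha_+$ and $z=\int\psi\,d\alpha_-$, while $c_i=\int k_i\,d\alpha_-$ for $i\le m$ and $c_i=\int k_i\,d\alpha_+$ for $i>m$.

Let $\mathscr U$ be the space of polynomials in $y$ of degree at most $m$, and $\mathscr V$ the space of polynomials in $z$ of degree at most $n-m$. With $\mathrm{ev}$ denoting evaluation, $Y$ is the natural pairing of
$$P_-\otimes\mathrm{ev}_z\in\mathscr U\otimes\mathscr V^*\qquad\text{and}\qquad\mathrm{ev}_y\otimes P_+\in\mathscr U^*\otimes\mathscr V.$$
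The first vector depends only on the row and the second only on the column. Both spaces have dimension $|J_m|$, so it suffices to show that these vectors span them.

We have $k_-\ne k_+$, since no nonzero exponential polynomial is integrable on the whole line. Thus, for distinct $X_1,\dots,X_m$, the function $k_i$ is the only one among $k_1,\dots,k_m,\psi_1,\dots,\psi_q$ that is not analytic at $X_i$. These functions are therefore linearly independent on $(-\infty,0)$, and a signed $\alpha_-$ can give $(c_1,\dots,c_m,z)$ any value.

The vectors $a(x)$, $x<0$, span $\mathbb R^p$, so the products $P_-$ span $\mathscr U$. By continuity, requiring distinct $X_i$ does not reduce this span. The $\mathrm{ev}_z$ span $\mathscr V^*$, and $z$ varies independently of $P_-$. Hence the row vectors span $\mathscr U\otimes\mathscr V^*$. The columns are treated symmetrically. □

## 4. Kernels for which evaluation is hard

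We now allow formulas of any form. An *arithmetic program* is a sequence of additions, subtractions, multiplications and divisions, applied to its inputs and to real constants.

Call $K$ *tractable* if, for all points $x,X_1,\dots,X_n$ and $u_1,\dots,u_M$ for which the posterior is defined, a program of length $(n+M)^{O(1)}$ computes $\hat f_n(x)$ from the positive masses of $\alpha=\sum_l\alpha_l\delta_{u_l}$. The program and its constants may depend on the points. By Theorem 1, every kernel of finite order is tractable.

Call $K$ *hard* if its tractability would give programs of length $m^{O(1)}$ for the permanent of an $m\times m$ matrix. Valiant's (1979) conjecture, over the reals, is that no such programs exist. Allowing divisions does not affect this conjecture (Strassen, 1973).

**LEMMA 2.** *Suppose that for each $m$ there are points $x_1,\dots,x_m,x_1',\dots,x_m'$ with the following property, where $k_i=K(x_i,\cdot)$ and $k_j'=K(x_j',\cdot)$. The $m^2$ products $k_ik_j'$ are linearly independent modulo the span of the $k_i$, the $k_j'$ and the $k_ik_l$, $i<l$. Then $K$ is hard.*

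**PROOF.** All the functions named span a space of dimension $M\le4m^2$. Choose $u_1,\dots,u_M$ whose evaluations form a basis of its dual. For each $m\times m$ matrix $A$ there is then a signed measure $\beta_A$ on these points, with masses linear in $A$, such that
$$\int k_i\,d\beta_A=\int k_j'\,d\beta_A=\int k_ik_l\,d\beta_A=0\quad(i<l),\qquad\int k_ik_j'\,d\beta_A=A_{ij}.$$

Take the $2m$ points as the sample. Partitions with a singleton contribute nothing to $Z(s\beta_A)$. A partition into $m$ cells without a singleton consists of pairs, and it contributes only if every $x_i$ is paired with an $x_j'$. Hence the coefficient of $s^m$ in $Z(s\beta_A)$ is the permanent of $A$.

Put $\gamma=\sum_l\delta_{u_l}$. The polynomial $Z(s\beta_A+t\gamma)$ has degree at most $2m$ in each of $s$ and $t$. Its coefficient of $s^mt^0$ is thus a fixed linear combination of its values at $s=0,\dots,2m$ and $t=t_0,\dots,t_0+2m$. For large $t_0$, all these measures have positive masses whenever the entries of $A$ lie in $[0,1]$.

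No $k_i$ or $k_j'$ vanishes at all the $u_l$, so the posteriors are defined. By (2.2), each required value is

$$Z=\prod_{i=1}^n(\theta+i-1)\,\hat f_{i-1}(X_i)\tag{4.1}$$

with $n=2m$. Tractability therefore gives a program of polynomial length that computes the permanent on an open set of matrices, and hence as a rational function. □

**THEOREM 3.** *The following kernels are hard.*

(a) *The location-scale kernel $\tau k(\tau(x-u))$, $(u,\tau)\in\mathbb R\times(0,\infty)$, for every density $k$ on the line.*

(b) *Every exponential family $h(x)c(u)e^{\langle T(x),u\rangle}$ in which $\mathscr R$ has interior points and $T$ takes infinitely many values on $\{h>0\}$.*

(c) *The kernel $k(x-u)$, $u\in\mathbb R$, if $k$ is positive and continuously differentiable in one tail and $|k'/k|\to\infty$ there.*

(d) *The kernel (3.1), and the gamma location kernel of shape $r$ on the line, when $r$ is not an integer.*

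(e) *The uniform kernel on $(-u_1,u_2)$, $u_1,u_2>0$.*

(f) *The kernel $k(x_1-u_1)k(x_2-u_2)$, $u\in\mathbb R^2$, for every positive density $k$ on the line.*

**PROOF.** We verify the condition of Lemma 2. In (a) to (d) we find $2m$ points whose products over all pairs are independent modulo the single functions, which is more than is required.

We shall use the following fact. If $\sigma$ is integrable on the line and $\int\sigma\ne0$, then distinct translates of $\sigma$ and the constant 1 are linearly independent, even up to null sets. Indeed, integrability removes the constant from any relation. The Fourier transform then gives a trigonometric sum vanishing near zero, so its coefficients vanish.

(a) Choose points whose distances $d_{il}=|x_i-x_l|$, $i<l$, are distinct. Put $\rho(t)=\int k(v)k(v+t)\,dv$, an even density, and $\sigma(s)=e^s\rho(e^s)$, which has integral $1/2$. For almost every $\tau$,
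$$\int k_i\,du=1,\qquad\int k_ik_l\,du=\tau\rho(\tau d_{il})=d_{il}^{-1}\sigma(\log\tau+\log d_{il}).$$
Integrating a linear relation over $u$ and using the fact above shows that all coefficients of products vanish.

(b) Choose $4m$ points of $\{h>0\}$ such that the values $T_i=T(x_i)$ have distinct subset sums. This is possible because each successive choice excludes only finitely many values. Divide the points into two groups of $2m$.

A nontrivial relation among the single functions and pair products of the first group reads $A(u)+c(u)B(u)=0$. Here $A$ is a combination of the $e^{\langle T_i,u\rangle}$ and $B$ a combination of the $e^{\langle T_i+T_l,u\rangle}$. Distinct exponentials are independent and $c>0$, so neither $A$ nor $B$ is zero.

A relation $A'+cB'=0$ in the second group would give $AB'=A'B$. Each exponent on the left uses one point of the first group, and each on the right uses two. The two sides are nonzero and have no exponent in common, which is impossible. So one of the groups has no relation.

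(c) By reflection, assume the tail is the right one. Choose $u_l\to-\infty$ such that $|k'/k|\ge l^3$ on $[-u_l,1-u_l]$. For distinct subsets $C,C'$ of $\{1,\dots,2m\}$ and $\mathbf x\in[0,1]^{2m}$, put
$$\Delta_l=\sum_{i\in C}\log k(x_i-u_l)-\sum_{i\in C'}\log k(x_i-u_l).$$
In a coordinate belonging to just one of $C$ and $C'$, this is monotone with absolute slope at least $l^3$. Hence $\{|\Delta_l|\le l\}$ has Lebesgue measure at most $2l^{-2}$.

By the Borel–Cantelli lemma, some $\mathbf x$ has $|\Delta_l|\to\infty$ for all $C\ne C'$. Pass to a subsequence on which all the signs are constant. In any nontrivial combination of the products $\prod_{i\in C}k_i$, one term then dominates the others along the $u_l$. The products are therefore independent.

(d) Take distinct points. For (3.1) and $u>\max_ix_i$, we have $k_i(u)=r(u-x_i)^{r-1}u^{-r}$. Continue a relation among the products $\prod_{i\in C}k_i$ analytically around a loop enclosing $x_i$, but neither zero nor another $x_l$. The terms with $i\in C$ are multiplied by $\exp(2\pi\sqrt{-1}\,r)\ne1$, and the others are unchanged. So the two parts vanish separately. Doing this for each $i$ isolates every term. For the gamma kernel, argue in the same way with $(x_i-u)^{r-1}e^{u-x_i}$ on $u<\min_ix_i$.

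(e) Take $x_i=-i$ and $x_j'=j$. On each open square of the integer grid the indicators are constant, and $(u_1+u_2)^{-1}$ and $(u_1+u_2)^{-2}$ are independent. So the products in a relation must cancel by themselves. Off the grid lines this gives
$$\sum_{i,j}c_{ij}1\{u_1>i\}1\{u_2>j\}+A(u_1)=0$$
for some function $A$. The mixed difference around $(i,j)$ gives $c_{ij}=0$.

(f) Take the points $(i,0)$ and $(0,j)$, $1\le i,j\le m$. After division by $k(-u_1)k(-u_2)$, a relation becomes
$$\sum_{i,j}c_{ij}k(i-u_1)k(j-u_2)+A(u_1)k(-u_2)+B(u_1)+C(u_2)=0.$$
The functions $1,k(-u),k(1-u),\dots,k(m-u)$ are independent. So there is a finite combination $\ell_i$ of point evaluations that equals one on $k(i-u)$ and zero on the others. Applying $\ell_i$ in $u_1$ and $\ell_j$ in $u_2$ gives $c_{ij}=0$. □

Part (b) includes the exponential kernel and the normal location and scale kernels. Combining Theorems 1 and 3 gives a complete answer within several families.

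**COROLLARY 2.** *Assume Valiant's conjecture over the reals.*

(i) *An exponential family whose parameter set has interior points is tractable if and only if $T$ takes finitely many values on $\{h>0\}$.*

(ii) *The kernel (3.1) and the gamma location kernel are tractable if and only if $r$ is an integer.*

(iii) *The location kernel on the line proportional to $\exp(-|x-u|^r)$, $r\ge1$, is tractable if and only if $r=1$.*

Lemma 2 varies the index measure. In the first numerical example of Lo (1984), the difficulty remains when the index measure is fixed and conjugate.

**THEOREM 4.** *Let $K(x,u)=k(x-u)$ and $\alpha(du)=k(u)\,du$, where $k$ is the standard normal density. Unless $\mathrm P=\mathrm{NP}$, no algorithm computes $\hat f_n(x)$ with relative error $2^{-N}$, for rational $x,X_1,\dots,X_n\in[-1,1]$, in time polynomial in $N$ and the length of the input.*

**PROOF.** In numerical three-dimensional matching one is given three equally long lists of positive integers less than $B$. The question is whether they can be divided into triples of sum $B$, each with one entry from each list. This is NP-complete even when $B$ is polynomially bounded (Garey and Johnson, 1979, problem SP16).

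Add $3B$, $9B$ and $-13B$ to the entries of the three lists respectively, and call the results $g_1,\dots,g_n$. No one or two of these sum to zero. Three of them sum to zero exactly when they form an admissible triple. Put
$$v_i=(2n+1)g_i+1,\qquad W(\mathbf P)=\sum_{C\in\mathbf P}\frac{(\sum_{i\in C}v_i)^2}{|C|+1}.$$

If some cell has nonzero $g$-sum, its $v$-sum is at least $n+1$ in absolute value, so $W\ge n+1$. Otherwise every cell has at least three elements and $W=\sum_C|C|^2/(|C|+1)$. Thus $W=3n/4$ for a solution of the matching problem, and $W\ge3n/4+1/5$ for every other partition.

For the sample $X_i=sv_i$, completing the square in (2.1) gives
$$\frac{Z}{\prod_ik(X_i)}=H(s^2),\qquad H(t)=\sum_{\mathbf P}c_{\mathbf P}e^{tW(\mathbf P)/2},\qquad c_{\mathbf P}=\prod_{C\in\mathbf P}\frac{(|C|-1)!}{\sqrt{|C|+1}}.$$
Here $\sum c_{\mathbf P}\le n!$, and $c_{\mathbf P}=1$ for a partition into triples. With $T=10n^2$, the quantity $e^{3nT/8}H(-T)$ differs from the number of solutions by at most $n!e^{-n^2}<1/4$. So it suffices to find $H(-T)$ within $e^{-nT}$.

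Put $V=\sum_i|v_i|$ and $L=8(T+1)V^2$. Both are polynomially bounded, $V\ge n$, and $W\le V^2$. Interpolate $H$ by a polynomial at the nodes $t_j=(j/(LV))^2$, $j=0,\dots,L$. These correspond to rational samples in $[-1,1]$.

For $t\le V^{-2}$ we have $|H^{(L+1)}(t)|\le2\,n!\,V^{2(L+1)}$. The interpolation error at $-T$ is therefore at most
$$\frac{2\,n!\,\{(T+1)V^2\}^{L+1}}{(L+1)!}\le2\,n!\,e^{-L}\le\tfrac12e^{-nT}.$$
The Lagrange coefficients at $-T$ are at most $\{(T+1)L^2V^2\}^L$ in absolute value, and $H(t_j)\le2\,n!$. Hence polynomially many significant bits of each $H(t_j)$ suffice. By (4.1), the assumed algorithm supplies them in polynomial time. □

## 5. Concluding remarks

Section 4 concerns exact or high-precision evaluation in the worst case. It does not exclude approximations whose cost is polynomial in the reciprocal of the error. The counts in Section 2 refer to exact arithmetic with the single integrals given, and we have not studied the rounding behavior of the fast transforms.

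Two cases are left open. (I) For the Cauchy and logistic location kernels, Theorem 2 excludes a representation (3.2). But partial fractions place the pair products in a space of dimension $O(m)$, so Lemma 2 does not apply. (II) For spline kernels our exponent grows with the length of $\mathscr R$, and we do not know whether the uniform location kernel is tractable on the whole line.

## References

ANWAR, M. F. (2026). Closed formulas for the permanents of structured matrices. arXiv:2611.17812.

BARVINOK, A. I. (1996). Two algorithmic results for the traveling salesman problem. *Math. Oper. Res.* **21** 65–84.

BRENT, R. P. (1976). Multiple-precision zero-finding methods and the complexity of elementary function evaluation. In *Analytic Computational Complexity* (J. F. Traub, ed.) 151–176. Academic, New York.

BRUNNER, L. J. and LO, A. Y. (1989). Bayes methods for a symmetric unimodal density and its mode. *Ann. Statist.* **17** 1550–1566.

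DYKSTRA, R. L. and LAUD, P. (1981). A Bayesian nonparametric approach to reliability. *Ann. Statist.* **9** 356–367.

FEARNHEAD, P. (2005). Direct simulation for discrete mixture distributions. *Statist. Comput.* **15** 125–133.

FERGUSON, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

GAREY, M. R. and JOHNSON, D. S. (1979). *Computers and Intractability*. Freeman, San Francisco.

GNEDIN, A. and PITMAN, J. (2006). Exchangeable Gibbs partitions and Stirling triangles. *J. Math. Sci.* **138** 5674–5685.

HO, M.-W. (2006a). A Bayes method for a monotone hazard rate via S-paths. *Ann. Statist.* **34** 820–836.

HO, M.-W. (2006b). Bayesian nonparametric estimation of a unimodal density via two S-paths. arXiv:math/0609056.

ISHWARAN, H. and JAMES, L. F. (2003). Generalized weighted Chinese restaurant processes for species sampling mixture models. *Statist. Sinica* **13** 1211–1235.

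KOHONEN, J. and CORANDER, J. (2016). Computing exact clustering posteriors with subset convolution. *Comm. Statist. Theory Methods* **45** 3048–3058.

LO, A. Y. (1984). On a class of Bayesian nonparametric estimates: I. Density estimates. *Ann. Statist.* **12** 351–357.

LO, A. Y. and WENG, C.-S. (1989). On a class of Bayesian nonparametric estimates: II. Hazard rate estimates. *Ann. Inst. Statist. Math.* **41** 227–245.

NEAL, R. M. (2000). Markov chain sampling methods for Dirichlet process mixture models. *J. Comput. Graph. Statist.* **9** 249–265.

NISAN, N. (1991). Lower bounds for non-commutative computation. *Proc. 23rd ACM Symp. Theory of Computing* 410–418.

STRASSEN, V. (1973). Vermeidung von Divisionen. *J. Reine Angew. Math.* **264** 184–202.

VALIANT, L. G. (1979). Completeness classes in algebra. *Proc. 11th ACM Symp. Theory of Computing* 249–261.

WILLIAMSON, R. E. (1956). Multiply monotone functions and their Laplace transforms. *Duke Math. J.* **23** 189–207.
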